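\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{Designing Model-Free Fixed-Time Consensus Protocols for Linear Multi-Agent Systems Over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This technical note studies fixed-time consensus of controllable and observable linear agents whose system matrices, orders, number and fixed weighted directed graph are all unknown. Each agent samples one weighted sum of relative outputs and sends no messages. A common clock, noise-free samples and exact arithmetic are assumed. For $N$ identical agents with $n$ states and $m$ inputs, a single deterministic protocol yields exact consensus before a pre-assigned time $T_s$ on every graph having a directed spanning tree. Consensus occurs within $O(m\max\{nN,\sqrt{\omega T_s}\})$ samples, where $\omega$ is the highest frequency of the agents' modes, and all later samples and inputs are zero. Periodic sample-and-hold protocols are shown to need $n(N-1)$ samples in the worst case, even with a known model. For nonidentical agents, a second protocol with privately drawn gains almost surely yields output consensus whenever any protocol based on relative outputs can do so with its inputs switched off after $T_s$. The results are applied to along-track formation flying of spacecraft with unknown masses and orbital rate.
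\end{abstract}

\section{Introduction}
Consensus is a basic task in the coordination of vehicles, sensors and spacecraft \cite{Olfati04,Ren05}. Classical protocols achieve it asymptotically. Finite-time protocols \cite{Cortes06} achieve it exactly, at a time that depends on the initial states, and fixed-time protocols \cite{Zuo16} bound this time uniformly. For a mission with a deadline, one wants to choose the settling time beforehand, knowing as little as possible about the network.

For general linear agents, Zhao, Liu and Chen \cite[Theorem 1]{Zhao16} showed that any settling time can be met on any directed graph with a spanning tree; see also \cite{Zhao19}. Their motion planning protocol is computed from the common matrices $(A,B)$ and uses relative states. In general it reaches agreement only in the limit of infinitely many samples. Later designs admit relative outputs \cite{Liu22,Zhao22}, switching graphs \cite{Zhao22} and adaptive gains \cite{Zhou24}. Nonidentical, fully actuated agents are treated in \cite{Zuo24} by exchanging observer states. All these designs use the agent models. Data-driven methods \cite{Jiao21,Lin25} replace the models by recorded trajectories of the individual agents, and converge asymptotically. In another line of work, an agent computes the limit of a consensus iteration from finitely many of its own past values. This is done in \cite{Sundaram07,Yuan13} for first-order agents, and in \cite{Hu23} for integrator chains under a protocol that is already convergent.

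These observations raise the question of whether a deadline can be met exactly with no model at all. This technical note answers it for controllable and observable agents on a fixed graph, with exact synchronous samples. Firstly, for identical agents, the conclusion of \cite[Theorem 1]{Zhao16} is obtained from relative outputs, by one deterministic protocol that does not depend on the matrices, the order, the number of agents or the weights. Agreement is reached after finitely many samples. For a fixed number of inputs, and apart from a term due to aliasing, their number is linear in the total order $nN$. Secondly, linear growth in the total order is shown to be unavoidable. Finally, for nonidentical agents whose inputs must vanish after the deadline, a necessary and sufficient condition is given, and one model-free protocol with generic private gains succeeds whenever it holds. To our knowledge, no earlier protocol achieves exact fixed-time consensus of general unknown linear agents from relative outputs.

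Several known ideas are used. Steering between samples comes from \cite{Zhao16}, and extrapolating a locally observed sequence comes from \cite{Sundaram07,Yuan13}. Signalling through the plant is classical in decentralized control \cite{Kobayashi78}, as is an unending search in universal adaptive control \cite{Martensson85}. The difficulty here is that an agent never sees its own output. It has to extract its own dynamics from a signal that its neighbors are driving at the same time.

\section{Notation and Preliminaries}

Let $\mathbf{1}$ be the vector of ones, $\be_c$ the $c$th unit vector and $\otimes$ the Kronecker product. The entries of a finite sequence of vectors or matrices are always read in one fixed order, so that its first nonzero entry is well defined.

The graph $\mathcal{G}$ has vertices $1,\dots,N$, $N\ge2$, and weights $a_{ij}\ge0$ with $a_{ii}=0$. If $a_{ij}>0$, there is an edge from $j$ to $i$, and $j$ is a neighbor of $i$. The Laplacian $\cL=(l_{ij})$ has $l_{ii}=\sum_ja_{ij}$ and $l_{ij}=-a_{ij}$ for $i\ne j$. Its principal submatrix on a vertex set $J$ is $\cL_J$. A vertex set is \emph{closed} if it contains the neighbors of all its members. A closed strongly connected component is a \emph{source component}. Every nonempty closed set contains a source component, and $\mathcal G$ has a spanning tree exactly when it has only one source component.

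\begin{lemma}\label{lem:graph}
(a) \cite{Olfati04,Ren05} If $\mathcal G$ has a spanning tree, zero is a simple eigenvalue of $\cL$, with eigenvector $\mathbf 1$. For every source component $R$ the same holds for $\cL_R$, and $\xi^T\cL_R=0$ for some positive vector $\xi$.
(b) If $J$ contains no source component, then $\cL_J$ is nonsingular.
\end{lemma}
\textbf{Proof}: For (b), suppose that $\cL_Jv=0$ and that $v$ has a positive entry. Extend $v$ by zero outside $J$. The vertices where $v$ is maximal form a nonempty closed subset of $J$, a contradiction. \hfill$\square$

For a real triple $(A,B,C)$ and a period $h>0$, put
\[
F=e^{Ah},\qquad G=\int_0^he^{At}\,dt\;B .
\]
Let $\omega$ be the largest imaginary part of an eigenvalue of $A$. Call $h$ \emph{regular} if no two distinct eigenvalues of $A$ differ by an integer multiple of $2\pi\mathrm{i}/h$. This holds if $h\omega<\pi$. The next lemma is classical \cite{Kalman63}.

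\begin{lemma}\label{lem:sampling}
If $h$ is regular, then $A$ is a polynomial in $F$. Moreover, controllability passes from $(A,B)$ to $(F,G)$, and observability from $(A,C)$ to $(F,C)$.
\end{lemma}
\textbf{Proof}: The map $\lambda\mapsto e^{\lambda h}$ is injective on the spectrum of $A$ and has nonzero derivative. Hermite interpolation of its local inverses gives the polynomial. The integral in $G$ commutes with $A$. It is invertible, since an eigenvalue $2\pi\mathrm{i}k/h\neq0$ and its conjugate would violate regularity. The rank tests now give the other claims. \hfill$\square$

A polynomial $\varphi(s)=\sum_a\varphi_as^a$ \emph{annihilates} a vector or matrix sequence $w$ if
\begin{equation}\label{eq:rec}
\sum_a\varphi_aw(k+a)=0
\end{equation}
for all $k\ge0$. The monic annihilator of least degree is the \emph{minimal polynomial}. It divides every annihilator, and its degree is the \emph{order} of $w$. Given only a record $w(0),\dots,w(2\ell-1)$, its \emph{fitted polynomial} is the monic $\varphi$ of least degree, at most $\ell$, satisfying (\ref{eq:rec}) for $0\le k<\ell$. If it exists, it is unique and is found by solving linear equations. The \emph{continuation} of the record is the sequence generated by (\ref{eq:rec}) from its first $\deg\varphi$ terms. A zero record has $\varphi=1$ and zero continuation.

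\begin{lemma}\label{lem:fit}
If $w$ has order at most $\ell$, then the fitted polynomial $\varphi$ is its minimal polynomial and the continuation equals $w$. For every $k_0\ge0$, the record determines a polynomial $q$ such that
\begin{equation}\label{eq:tail}
\sum_{k\ge0}w(k_0+k)s^{-k-1}=\frac{q(s)}{\varphi(s)} .
\end{equation}
\end{lemma}
\textbf{Proof}: The left side of (\ref{eq:rec}), as a sequence in $k$, has order at most $\ell$. If its first $\ell$ terms vanish, all its terms do. This proves the first claim. By (\ref{eq:rec}), multiplying the series by $\varphi(s)$ removes all negative powers of $s$. \hfill$\square$

\section{Model-free fixed-time consensus control for identical linear agents over directed graphs}

In this section, the agents have the common dynamics
\begin{equation}\label{eq:sys}
\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N,
\end{equation}
with $x_i\in\R^n$, $n\ge1$, $u_i\in\R^m$ and $y_i\in\R^p$. Agent $i$ receives only the exact values of
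\begin{equation}\label{eq:z}
z_i=\sum_{j=1}^Na_{ij}(y_i-y_j)
\end{equation}
at sampling instants common to all agents. It does not know $A$, $B$, $C$, $n$, $N$ or any weight, and it has no label.

\begin{assumption}\label{ass:min}
Every agent is controllable and observable.
\end{assumption}
\begin{assumption}\label{ass:tree}
The graph $\mathcal G$ contains a directed spanning tree.
\end{assumption}

\begin{definition}\label{def}
The network is settled at time $t^*$ if $y_i(t)=y_j(t)$ and $u_i(t)=0$ for all $i,j$ and $t\ge t^*$. It settles within $S$ samples if, in addition, $[0,t^*)$ contains at most $S$ sampling instants. Given $T_s>0$, a protocol solves the fixed-time consensus problem if the network is settled at $T_s$ from every initial state.
\end{definition}

The protocols work in stages. A stage with parameters $(\ell,h)$ has $\gamma\ell$ steps of length $h$, where $\gamma=15m+7$ in this section. In each step an agent reads $z_i$ and then holds a constant input. Within a stage, signals are indexed by steps. Stage $r=1,2,\dots$ has
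\begin{equation}\label{eq:schedule}
\ell_r=2^r,\qquad h_r=\frac{T_s}{\gamma4^r},
\end{equation}
so it ends at time $(1-2^{-r})T_s$. Memory is cleared between stages. Unspecified inputs are zero, including those for $t\ge T_s$. An agent that meets an undefined operation applies zero input for the rest of the stage.

A stage begins with $5m+1$ \emph{blocks}. Each block has $\ell$ active steps, numbered $0,\dots,\ell-1$, followed by $2\ell$ steps with zero input, whose samples form the record of the block. In every block but the first, the \emph{innovation} of agent $i$ is $z_i$ minus the value predicted by continuing the preceding record.

Suppose that each agent holds a number $\alpha_i$. A \emph{test of $\alpha$} occupies $2m$ blocks, one for each $\beta\in\{1,2\}$ and $c\in\{1,\dots,m\}$. In block $(\beta,c)$, agent $i$ applies $\alpha_i^\beta\be_c$ at the last active step. It stores the next $2\ell$ innovations as the $c$th columns of a sequence $Y_i^\beta$ of $p\times m$ matrices. If $Y_i^1$ or $Y_i^2$ is nonzero, the agent becomes \emph{informed}. It then divides the first nonzero one of them by its first nonzero entry and continues the result. From this sequence it computes a minimal realization $(\hat F,\hat G,\hat C)$, of order $\hat n$, by a fixed version of the Ho--Kalman algorithm \cite{Ho66}.

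\medskip\noindent\textbf{Protocol 1.} In each stage, agent $i$ carries out five phases.
\begin{enumerate}
\item (One block.) Apply zero input. Let $\sigma_i$ be the sign of the first nonzero entry of the record, or $0$ for a zero record.
\item ($2m$ blocks.) Test $\sigma$.
\item ($m$ blocks.) In block $c$, to \emph{fire} means to apply $\be_c$ for one step. An informed agent fires at active step $0$. Any other agent fires at the first active step, if any, at which its innovation is nonzero. Let $\tau_i$ be one plus the firing step in the first block in which agent $i$ fires, and let $\tau_i=0$ if it never fires.
\item ($2m$ blocks.) Test $\tau$.
\item ($4\ell$ steps, counted from $0$.) An informed agent puts $\ell'=\lfloor\ell/\hat n\rfloor$ and runs rounds $\rho=0,\dots,\rho_*$ of $2\hat n$ steps each, where $\rho_*=2\ell'-1$. In the first half of round $\rho$ it applies zero input and finds $\eta_i(\rho)$ from
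\begin{equation}\label{eq:obs}
z_i(2\hat n\rho+a)=\hat C\hat F^{2\hat n\rho+a}\eta_i(\rho),\qquad 0\le a<\hat n .
\end{equation}
In the second half it applies the least-norm solution of
\begin{equation}\label{eq:plan}
\sum_{a=0}^{\hat n-1}\hat F^{\hat n-1-a}\hat G\,u_i(2\hat n\rho+\hat n+a)=\hat F^{2\hat n(\rho+1)}v_i(\rho).
\end{equation}
Here $v_i(\rho)=\eta_i(\rho)$ for $\rho<\rho_*$, and $v_i(\rho_*)=q_i(1)/\varphi_i(1)$. The polynomials $\varphi_i,q_i$ are those of (\ref{eq:tail}) for the record $\eta_i(0),\dots,\eta_i(\rho_*)$, with $\ell'$ in place of $\ell$ and $k_0=\rho_*$.
\end{enumerate}

Phases 1--4 give each agent that has to move the sampled model, up to one unknown factor common to all agents. Phase 5 runs a linear iteration, which may diverge, and cancels the disagreement in its last round. The next lemma makes the first statement precise. Write $g(a)=CF^aG$ and $\zeta_i=\sum_jl_{ij}x_j$, so that $z_i=C\zeta_i$.

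\begin{lemma}\label{lem:informed}
Let Assumptions \ref{ass:min} and \ref{ass:tree} hold, let $\ell\ge nN$, and let $h$ be regular. After Phase 4, all informed agents hold the same realization, which is similar to $(F,G/\kappa,C)$ for some $\kappa\ne0$. Every other agent has $u_i=0$ and $\zeta_i=0$ throughout the stage.
\end{lemma}
\textbf{Proof}: One has $\zeta_i(k+1)=F\zeta_i(k)+G\sum_jl_{ij}u_j(k)$. Every block record is thus the beginning of a free response of order at most $n$, and Lemma \ref{lem:fit} continues it exactly. The innovation at step $k$ of a block is therefore
\begin{equation}\label{eq:innov}
\sum_{k'=0}^{k-1}g(k-1-k')\sum_jl_{ij}u_j(k').
\end{equation}

First, consider a test of $\alpha$, and take powers of $\alpha$ entrywise. By (\ref{eq:innov}), $Y_i^\beta(a)=(\cL\alpha^\beta)_i\,g(a)$. By Lemma \ref{lem:sampling}, $(F,G,C)$ is minimal, so $g(a)\ne0$ for some $a<n$. Let $\kappa$ be the first nonzero entry of $g(0),\dots,g(2\ell-1)$. Every informed agent obtains the same sequence $g/\kappa$, whose order is at most $n$. Minimal realizations are unique up to similarity, which gives the first claim. Furthermore,
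\[
2\alpha_i(\cL\alpha)_i-(\cL\alpha^2)_i=\sum_ja_{ij}(\alpha_i-\alpha_j)^2 .
\]
Hence the test informs agent $i$ if and only if $\alpha_j\ne\alpha_i$ for some neighbor $j$.

Secondly, let $\mathcal I$ be the set informed in Phase 2, and let $\mathcal U$ be the set of vertices that cannot be reached from $\mathcal I$ by a path of length zero or more. The set $\mathcal U$ is closed, so by (\ref{eq:innov}) its members never fire. In a block with $g(\cdot)\be_c\equiv0$, only $\mathcal I$ fires. Take the first $c$ with $g(\cdot)\be_c\not\equiv0$, and the least $d\ge1$ with $g(d-1)\be_c\ne0$. By the Cayley--Hamilton theorem, $d\le n$.

In this block an agent at distance $\delta$ from $\mathcal I$ fires exactly at step $\delta d$. Indeed, an agent outside $\mathcal I$ can fire only $d$ or more steps after one of its neighbors, so it cannot fire before step $\delta d$. By induction, its neighbors at distance $\delta-1$ fire at step $(\delta-1)d$. Its innovation at step $\delta d$ is then $-g(d-1)\be_c$ times the sum of their weights, which is nonzero. This step is active, since $\delta d\le(N-1)n<\ell$. Thus every agent outside $\mathcal I\cup\mathcal U$ has a neighbor $j$ with $\tau_j=\tau_i-d$, and is informed in Phase 4. Since $\tau=0$ on $\mathcal U$, the uninformed agents are exactly those of $\mathcal U$.

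Finally, suppose that $\mathcal U\ne\emptyset$. It contains the source component $R$ and every path ending in $\mathcal U$. No member of $\mathcal U$ was informed in Phase 2, so $\sigma$ is constant on $\mathcal U$. By Lemma \ref{lem:graph}, the records $f_i$ of Phase 1 satisfy $\sum_{i\in R}\xi_if_i=0$ with all $\xi_i>0$. A positive combination of nonzero records whose first nonzero entries have the same sign cannot vanish. Hence $\sigma=0$ on $\mathcal U$, and observability gives $\zeta_i=0$ on $\mathcal U$ at the start of the stage. These agents have $\sigma_i=\tau_i=0$, never fire and are uninformed, so their inputs are zero. As $\mathcal U$ is closed, $\zeta_i$ remains zero there. \hfill$\square$

The main result can now be stated.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:min} and \ref{ass:tree}, Protocol 1 solves the fixed-time consensus problem for (\ref{eq:sys}), for every $T_s>0$. From every initial state, the network settles strictly before $T_s$, with $x_1=\dots=x_N$, within
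\[
4(15m+7)\Lambda\ \text{ samples},\qquad \Lambda=\max\{nN,\sqrt{\omega T_s}\}.
\]
For all $T_s$ outside a countable set depending on $A$, one may take $\Lambda=nN$.
\end{theorem}
\textbf{Proof}: First, consider a stage with $\ell\ge nN$ and regular $h$. By Lemma \ref{lem:informed}, a common change of coordinates gives $(\hat F,\hat G,\hat C)=(F,G/\kappa,C)$ and $\hat n=n$. An uninformed agent has $z_i=0$, so its zero input is exactly what Phase 5 would prescribe if it were informed. All agents may therefore be treated as informed.

In Phase 5 put $w_i(\rho)=F^{-2n\rho}x_i(2n\rho)$. Observability and controllability make (\ref{eq:obs}) and (\ref{eq:plan}) solvable, and they give
\[
\eta_i(\rho)=\sum_jl_{ij}w_j(\rho),\qquad w_i(\rho+1)=w_i(\rho)+\kappa v_i(\rho).
\]
Let $w,\eta,v$ be the $N\times n$ matrices with rows $w_i^T,\eta_i^T,v_i^T$. The columns of $\eta=\cL w$ lie in the range of $\cL$. Let $W$ be the restriction of $I+\kappa\cL$ to this range. By Lemma \ref{lem:graph}, $W$ acts on a space of dimension $N-1$ and does not have the eigenvalue $1$. Also, $\eta(\rho)=W^\rho\eta(0)$ for $\rho\le\rho_*$.

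The characteristic polynomial of $W$ annihilates each row of the sequence $W^\rho\eta(0)$, and its degree is $N-1\le\ell'$. By Lemma \ref{lem:fit}, $\varphi_i$ divides it, so $\varphi_i(1)\ne0$, and $q_i(s)^T/\varphi_i(s)$ is row $i$ of $(sI-W)^{-1}\eta(\rho_*)$. Hence $v(\rho_*)=(I-W)^{-1}\eta(\rho_*)$, that is, $\kappa\cL v(\rho_*)=-\eta(\rho_*)$. It follows that
\[
\cL w(\rho_*+1)=\eta(\rho_*)+\kappa\cL v(\rho_*)=0 .
\]
So the stage ends with $x_1=\dots=x_N$, whatever its initial state.

Secondly, if any stage begins with equal states, all its samples and inputs are zero. Thus agreement persists for all later times.

Finally, let $r$ be the least integer with $2^r\ge\Lambda$. Each earlier stage applies finitely many constant inputs, so the state at the start of stage $r$ is well defined. One has $\ell_r\ge nN$ and $h_r\omega\le1/\gamma<\pi$. The network is therefore settled at $(1-2^{-r})T_s$, after
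\begin{equation}\label{eq:count}
\gamma(2+4+\dots+2^r)<2\gamma2^r<4\gamma\Lambda
\end{equation}
samples. For a fixed $A$ only countably many periods are irregular. So every $h_r$ is regular for $T_s$ outside a countable set, and then $2^r\ge nN$ suffices. \hfill$\square$

\begin{remark}
The setting of \cite[Theorem 1]{Zhao16} is the case $C=I$, $a_{ij}\in\{0,1\}$, with $(A,B)$ and the numbers of neighbors known. Assumption \ref{ass:min} is necessary for exact state consensus, because an uncontrollable disagreement cannot be removed and an unobservable one cannot be detected. Assumption \ref{ass:tree} is necessary by Theorem \ref{thm:het}(c) below.
\end{remark}

\begin{remark}\label{rem:single}
If upper bounds on $nN$ and $\omega$ are known, one stage with $\ell\ge nN$, $h\omega<\pi$ and $\gamma\ell h\le T_s$ is enough. Sampling is then periodic and stops after $\gamma\ell$ steps. Without such bounds the schedule (\ref{eq:schedule}) is infinite, although only finitely many samples and inputs are nonzero. By the next theorem, no finite schedule serves all $N$.
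\end{remark}

\begin{theorem}\label{thm:lower}
For all $n\ge1$, $N\ge2$ and $h>0$, there is a network (\ref{eq:sys}) with $m=p=1$, satisfying Assumptions \ref{ass:min} and \ref{ass:tree}, with the following property. If each agent samples $z_i$ with period $h$ and holds an input computed from its own samples, then from some initial state the network does not settle within $n(N-1)-1$ samples, even if the model and graph are known. For $n=1$ this holds for every common sampling sequence and for arbitrary input shapes between samples.
\end{theorem}
\textbf{Proof}: Take the path $1\to2\to\dots\to N$, $A=\mathrm{diag}(1,\dots,n)$ and $B=\mathbf 1$. As $(F,G)$ is controllable, there is a $C$ with $CF^aG=0$ for $0\le a<n-1$ and $CF^{n-1}G=1$. The matrix $(CF^{a+b}G)_{0\le a,b<n}$ is nonsingular, so $(F,C)$, and hence $(A,C)$, is observable.

Compare the run from the zero state with the run in which only $x_1(0)$ is changed, to $G$. Since $z_1=0$, agent 1 applies the same input in both. Its outputs differ by the nonzero analytic function $Ce^{At}G$, and they agree at the samples $k\le n-2$. An input applied at step $k$ first affects the sampled output at step $k+n$. By induction, for $j\ge2$ the inputs of agent $j$ agree for $k\le(j-1)n-2$, and its outputs agree for $k\le jn-2$. So $x_N$ is the same in both runs at sample $k=(N-1)n-1$. If both runs were settled by then, $y_N$, and hence $y_1$, would agree from then on, a contradiction. For $n=1$ the induction uses only that an input applied after a sampling instant does not affect the state at that instant. \hfill$\square$

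Thus, for fixed $m$, the single stage of Remark \ref{rem:single} with $\ell=nN$ is optimal up to a constant factor among periodic sample-and-hold protocols. With any sampling sequence, the worst case over networks of a given total order grows at least linearly in that order.

\section{Model-free fixed-time consensus control for nonidentical linear agents over directed graphs}

In this section, the agents have different unknown dynamics
\begin{equation}\label{eq:het}
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i ,
\end{equation}
with $x_i\in\R^{n_i}$, $n_i\ge1$, $u_i\in\R^{m_i}$ and $y_i\in\R^p$. The measurements are still (\ref{eq:z}). Let $\nu=\sum_in_i$. Now $A,B,C,F,G$ denote the block diagonal matrices of the whole network, and $\omega$ and regularity refer to this $A$. Put $H=(\cL\otimes I_p)C$, with block rows $H_i$, so that $z_i=H_ix$. Let $\cB_i$ be the space of free outputs $t\mapsto C_ie^{A_it}x_i$ of agent $i$, and let
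\[
\cS=\{x\in\R^\nu:\ C_ie^{A_it}x_i\equiv C_je^{A_jt}x_j\ \text{for all }i,j\}.
\]
The subspace $\cS$ is invariant under $F$, and $H\cS=0$.

\begin{assumption}\label{ass:im}
Whenever a signal $y^R\in\bigcap_{i\in R}\cB_i$ is chosen for each source component $R$, all the chosen signals are equal and belong to every $\cB_j$.
\end{assumption}

With a spanning tree, this says that every agent can reproduce the free outputs common to the source component. It is a condition of the internal model type \cite{Wieland11}. For identical observable agents it is equivalent to Assumption \ref{ass:tree}.

\medskip\noindent\textbf{Protocol 2.} Use the schedule (\ref{eq:schedule}) with $\gamma=7$. For each stage, agent $i$ has its own new gains $K_i(0),\dots,K_i(2\ell-1)$ and $K_i$ in $\R^{m_i\times p}$.
\begin{enumerate}
\item For $0\le k<2\ell$, apply $u_i(k)=K_i(k)z_i(k)$.
\item For $2\ell\le k<4\ell$, apply zero input. Let $\psi_i$ be the fitted polynomial of these samples.
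\item For $4\ell\le k<6\ell$, apply $u_i(k)=K_iz_i(k)$. Let $\varphi_i,q_i$ be the polynomials of (\ref{eq:tail}) for the record of these inputs, with $k_0=2\ell$.
\item If $\varphi_i$ and $\psi_i$ are coprime, find the vector polynomial $P_i$ with
\begin{equation}\label{eq:rem}
\varphi_i(s)P_i(s)\equiv s^\ell q_i(s)\pmod{\psi_i(s)},\qquad\deg P_i<\deg\psi_i ,
\end{equation}
where $P_i=0$ if $\psi_i=1$. For $0\le a<\ell$, let $u_i(6\ell+a)$ be the coefficient of $s^{\ell-1-a}$ in $P_i$.
\end{enumerate}

Phase 4 compresses the whole future of the feedback of Phase 3 into $\ell$ steps. This feedback need not be stabilizing. It only has to move the eigenvalues. In the next three lemmas, Assumptions \ref{ass:min} and \ref{ass:im} hold, $\ell\ge\nu$, $h$ is regular, and the initial state $x(0)$ of the stage is fixed. Let $\chi$ be the characteristic polynomial of $F$, and $K=\mathrm{diag}(K_i)$. Let $\bar F$ and $M$ be the maps induced on $\R^\nu/\cS$ by $F$ and $F+GKH$.

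\begin{lemma}\label{lem:modes}
The polynomial $\det\chi(M)$ in the entries of $K_1,\dots,K_N$ is not identically zero.
\end{lemma}
\textbf{Proof}: The following theorem of Anderson and Clements \cite{Anderson81} is used. For a system of dimension $d$ and $\mu\in\mathbb C$, the determinant of $\mu I-\tilde F-\sum_i\tilde G_iK_i\tilde H_i$ vanishes for all $K_i$ if and only if
\begin{equation}\label{eq:AC}
\begin{pmatrix}\mu I-\tilde F&(\tilde G_i)_{i\notin J}\\ (\tilde H_j)_{j\in J}&0\end{pmatrix}
\end{equation}
has rank less than $d$ for some subset $J$ of the indices, possibly empty or full.

Let $Q$ be the set of vertices outside the source components, and let $X_V$ be the space of states supported on a vertex set $V$. For a source component $R$, define $\cS_R\subset X_R$ like $\cS$, using only the agents of $R$. The space $X_Q$ is invariant under $F+GKH$, and $X_Q\cap\cS=0$ by observability. By Assumption \ref{ass:im}, $\cS$ projects onto $\bigoplus_R\cS_R$. Hence $M$ is block triangular. Its diagonal blocks are the closed loop of the agents of $Q$ on $X_Q$, and the closed loop of each $R$ on $X_R/\cS_R$. It suffices to show, for each of these systems and each $\mu$, that (\ref{eq:AC}) has rank at least $d$ for every $J$. All spaces are complexified.

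Suppose that the system is that of $R$, and $J=R$. By Lemmas \ref{lem:graph}(a) and \ref{lem:sampling}, $\cS_R$ is the unobservable subspace of the sampled system on $X_R$. The quotient is therefore observable, and the rank is $d$.

In all other cases $\cL_J$ is nonsingular by Lemma \ref{lem:graph}(b). Let $E=\bigoplus_{j\in J}\ker(\mu I-F_j)$. On $E$ the first block row vanishes. The second acts as $x\mapsto(\cL_J\otimes I_p)(C_jx_j)_{j\in J}$, which is injective by observability. So the range of (\ref{eq:AC}) contains a subspace of dimension $\dim E$ whose first component is zero. On the other hand, $(\mu I-F_i,\ G_i)$ is onto for $i\notin J$, by controllability. So the range of the first block row has codimension at most $\dim E$, also after passing to a quotient. The rank is at least $\dim E+(d-\dim E)=d$. \hfill$\square$

\begin{lemma}\label{lem:probe}
There is a nonzero polynomial in the gains of Phase 1, with coefficients algebraic over the field generated by the entries of $F,G,H,x(0)$, such that the following holds wherever it does not vanish. For each agent, either $\psi_i(F_i)=0$, or all its samples in the stage are zero.
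\end{lemma}
\textbf{Proof}: Let $\mathcal D$ consist of the vertices $j$ with $H_jF^kx(0)\ne0$ for some $k$, and all vertices reachable from them. Its complement is closed, so by induction on $k$ all samples and inputs are zero there.

Call $j$ \emph{excitable at $k$} if $z_j(k)\ne0$ for some choice of the earlier gains. If also $k<2\ell$, one can choose $K_j(k)$ so that $u_j(k)$ is any prescribed vector $v$, and set all other gains of Phase 1 from step $k$ on to zero. For an edge from $j$ to $j'$, the sample $z_{j'}(k+1+a)$ then equals a constant plus $l_{j'j}C_jF_j^aG_jv$, as long as Phase 3 has not begun. Since $C_jF_j^aG_j\ne0$ for some $a<n_j$, agent $j'$ is excitable at a step at most $k+n_j$. A vertex with nonzero free response is excitable at a step at most $\nu-1$. Following a simple path, every $i\in\mathcal D$ is excitable at some $k\le2\nu-1<2\ell$. It also has a neighbor, so $l_{ii}>0$.

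Fix $i\in\mathcal D$ and a real monic divisor $\theta$ of $\chi$ with $\theta(F_i)\ne0$. The entries of $H_iF^a\theta(F)x(2\ell)$, $0\le a<\nu$, are polynomials in the gains. With the above choice for $j=i$, their dependence on $v$ is
\[
l_{ii}C_iF_i^a\,\theta(F_i)F_i^{2\ell-1-k}G_iv .
\]
If this vanished for all $a$ and $v$, observability and the invertibility of $F_i$ would give $\theta(F_i)G_i=0$. Controllability would then give $\theta(F_i)=0$. So one of these entries is a nonzero polynomial. Take the product of one such entry for each of the finitely many pairs $(i,\theta)$. Where the product is nonzero, no such $\theta$ annihilates the sequence $H_iF^ax(2\ell)$. By Lemma \ref{lem:fit}, $\psi_i$ annihilates this sequence and divides $\chi$. Hence $\psi_i(F_i)=0$. \hfill$\square$

\begin{lemma}\label{lem:steer}
If neither of the polynomials of Lemmas \ref{lem:modes} and \ref{lem:probe} vanishes at the gains used, then $x(7\ell)\in\cS$.
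\end{lemma}
\textbf{Proof}: Bars denote classes modulo $\cS$ and induced maps. Put $\bar x=\bar x(6\ell)$ and $f(s)=K\bar H(sI-M)^{-1}\bar x$. The inputs of Phase 3 begin the sequence $K_i\bar H_iM^a\bar x(4\ell)$, of order at most $\nu$. By Lemma \ref{lem:fit}, $q_i/\varphi_i$ is the $i$th block of $f$, and $\varphi_i$ divides the characteristic polynomial of $M$. As $\det\chi(M)\ne0$, $\varphi_i$ is coprime to $\chi$, and hence to $\psi_i$. So Phase 4 is executed.

Let $b$ run over all scalar inputs of the network. Write $G^b$ for the corresponding column of $G$, and $P^b,f^b$ for the entries of the stacked $P_i$ and of $f$. Then
\[
x(7\ell)=F^\ell x(6\ell)+\sum_bP^b(F)G^b=F^\ell\Big(x(6\ell)+\sum_bf^b(F)G^b\Big).
\]
To see the second equality, let $b$ belong to agent $i$, so that only $F_i$ acts on $G^b$. If $\psi_i(F_i)=0$, use (\ref{eq:rem}). Otherwise the samples of agent $i$ are zero, and $P_i=q_i=0$.

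Let $\Gamma$ consist of small positively oriented circles around the eigenvalues of $F$, enclosing no eigenvalue of $M$. Since $\bar GK\bar H=M-\bar F$,
\begin{align*}
\sum_bf^b(\bar F)\bar G^b
&=\frac1{2\pi\mathrm i}\oint_\Gamma(sI-\bar F)^{-1}(M-\bar F)(sI-M)^{-1}\bar x\,ds\\
&=\frac1{2\pi\mathrm i}\oint_\Gamma\big[(sI-M)^{-1}-(sI-\bar F)^{-1}\big]\bar x\,ds=-\bar x .
\end{align*}
Therefore $\bar x(7\ell)=0$. \hfill$\square$

\begin{theorem}\label{thm:het}
Consider (\ref{eq:het}) under Assumption \ref{ass:min}, and let $T_s>0$.

(a) Suppose that Assumption \ref{ass:im} holds and that the entries of the gains, over all agents and stages, are algebraically independent over $\mathbb Q$. Then Protocol 2 solves the fixed-time consensus problem. From every initial state the network settles strictly before $T_s$, within finitely many samples.

(b) Suppose that Assumption \ref{ass:im} holds and that these entries are drawn independently and uniformly from $[-1,1]$. Then they are almost surely algebraically independent. For any given network and initial state, the network almost surely settles within $28\max\{\nu,\sqrt{\omega T_s}\}$ samples.

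(c) If Assumption \ref{ass:im} fails, the problem of Definition \ref{def} is not solved by any causal protocol with unique closed-loop solutions in which $u_i$ is determined by the relative outputs on the edges of paths ending at $i$. This holds even with known models, continuous measurements and messages along the edges.
\end{theorem}
\textbf{Proof}: A stage that begins in $\cS$ has zero samples and inputs. So the network is settled as soon as a stage ends in $\cS$. Call stage $r$ \emph{long} if $2^r\ge\max\{\nu,\sqrt{\omega T_s}\}$. Then $\ell_r\ge\nu$ and $h_r$ is regular. By Lemma \ref{lem:steer}, a long stage ends in $\cS$ unless the list $\Theta_r$ of its gain entries is a zero of a nonzero polynomial, determined by the network, the stage and its initial state.

First, consider (b). There are countably many rational polynomials, and the zero set of a nonzero polynomial has measure zero. This gives algebraic independence. Moreover, $\Theta_r$ is independent of the initial state of stage $r$. So the first long stage almost surely ends in $\cS$, and (\ref{eq:count}) with $\gamma=7$ gives the count.

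Secondly, (a) follows by counting transcendence degrees, a standard device for testing polynomial identities. Take the field generated over $\mathbb Q$ by $T_s$, the entries of $A,B,C,\cL$ and of the initial state, and the numbers $e^{\lambda T_s}$ for the eigenvalues $\lambda$ of $A$. Its algebraic closure $\mathbb K_0$ in $\mathbb C$ has a finite transcendence degree $D$. Each $h_r$ is a rational multiple of $T_s$, so $e^{\lambda h_r}\in\mathbb K_0$. By the Jordan form, the matrices $F,G$ of every stage have entries in $\mathbb K_0$. The subspace $\cS$ is also defined over $\mathbb K_0$.

Let $\mathbb K_r$ be the algebraic closure of $\mathbb K_{r-1}(\Theta_r)$. Protocol 2 uses only arithmetic operations and zero tests, so the state at the end of stage $r$ has entries in $\mathbb K_r$. If a long stage $r$ does not end in $\cS$, then $\Theta_r$ is algebraically dependent over $\mathbb K_{r-1}$. The transcendence degree then grows by at most $|\Theta_r|-1$. If this happens $e$ times among the first $r$ stages, then
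\[
\sum_{k\le r}|\Theta_k|\le\operatorname{trdeg}_{\mathbb Q}\mathbb K_r\le D+\sum_{k\le r}|\Theta_k|-e .
\]
Hence $e\le D$, and one of the first $D+1$ long stages ends in $\cS$.

Finally, suppose that a protocol as in (c) solves the problem, and choose signals $y^R$ as in Assumption \ref{ass:im}. Compare the run from the zero state with a run in which the agents of each $R$ start from states with free output $y^R$. Adding $y^R$ to all outputs in the closed set $R$ changes no relative output there. So the inputs in $R$ are the same in both runs, and the outputs differ by $y^R$. Both runs are settled at $T_s$. By analyticity, their common outputs on $[T_s,\infty)$ extend to signals $y',y''\in\bigcap_j\cB_j$, and $y^R=y''-y'$ for every $R$. This is Assumption \ref{ass:im}. \hfill$\square$

\begin{remark}
Unlike \cite{Sundaram07,Yuan13,Hu23}, the protocols need neither absolute measurements nor a convergent underlying iteration. An agent without neighbors applies zero input under both protocols, so a leader is tracked without being designated.
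\end{remark}

\begin{remark}
Removing the model has a cost. The protocol of \cite{Zhao16} is linear and leads to a weighted average of the free trajectories. Protocols 1 and 2 rely on exact zero tests and need not preserve this average. Their inputs are bounded along each trajectory, but no uniform transient bound, Lyapunov stability or robustness to noise is claimed.
\end{remark}

\section{Application to spacecraft formation flying}

The formation problem of \cite{Zhao16} is now revisited for along-track formations, with unknown parameters and without velocity measurements. Near a circular orbit of rate $n_r>0$, the position $r_i=[r_{i1},r_{i2},r_{i3}]^T$ of a spacecraft of mass $M_i>0$ obeys Hill's equations
\begin{align*}
\ddot r_{i1}-3n_r^2r_{i1}-2n_r\dot r_{i2}&=u_{i1}/M_i,\\
\ddot r_{i2}+2n_r\dot r_{i1}&=u_{i2}/M_i,\\
\ddot r_{i3}+n_r^2r_{i3}&=u_{i3}/M_i .
\end{align*}
The desired offsets are $d_i\be_2$, with $d_i\in\R$. Spacecraft $i$ samples (\ref{eq:z}) with $y_i=r_i-d_i\be_2$.

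\begin{theorem}
Let Assumption \ref{ass:tree} hold, and draw the gains as in Theorem \ref{thm:het}(b). For any given $n_r$, masses and initial state, Protocol 2 almost surely achieves $r_i-r_j=(d_i-d_j)\be_2$ and $\dot r_i=\dot r_j$ before $T_s$, within $28\max\{6N,\sqrt{n_rT_s}\}$ samples. The formation is then kept without thrust.
\end{theorem}
\textbf{Proof}: The equations contain $r_{i2}$ only through its derivatives, so $y_i$ satisfies them too. With state $(y_i,\dot y_i)$, each agent is controllable and observable. The spaces $\cB_i$ do not depend on the masses, so Assumption \ref{ass:im} holds. Apply Theorem \ref{thm:het}(b) with $\nu=6N$ and $\omega=n_r$. \hfill$\square$

\textbf{Example.} Take $N=6$, $n_r=7.273\times10^{-5}\,\mathrm{s}^{-1}$ and $T_s=200$ hours, as in \cite{Zhao16}. Then $\nu=36$ and $\sqrt{n_rT_s}<8$, so stage 6 is long. Almost surely the formation is exact after at most $7(2+\dots+64)=882$ samples, by $196.875$ hours. If it is known that $N\le6$ and $n_r\le10^{-3}\,\mathrm{s}^{-1}$, one stage with $\ell=36$ suffices. It has 252 steps of about 48 minutes.

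\section{Conclusions}
With exact synchronous samples of relative outputs, controllable and observable linear agents on a fixed directed graph need no model to agree by a given deadline. For identical agents and a spanning tree, a deterministic protocol does so within a number of samples that, for fixed input dimension and apart from aliasing, is linear in the total order. This growth cannot be improved. For nonidentical agents whose inputs vanish after the deadline, generic private gains succeed under a condition that is necessary even when the models are known. Noisy measurements, switching graphs and consensus trajectories that require persistent inputs are left for further study.

\end{document}
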